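# THE OPTIMAL REGULARIZATION EXPONENTS 2/3 AND 5/8 FOR THE ADJOINT STATE IN SPARSE CONTROL OF THE POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tikhonov regularization with parameter $\alpha$ is studied for box-constrained control of the Poisson equation with an $L^1$-term of weight $\beta\ge0$, on bounded Lipschitz domains in two and three dimensions. Neither a source condition nor a condition on the active sets is imposed. For fixed $\beta>0$, the adjoint states converge uniformly with order $\alpha^{2/3}$, and on every domain there is an example with exactly this order. For $\beta=0$, or with constants independent of $\beta$, every exponent below $5/8$ is valid. Every exponent above $5/8$ then fails on a Lipschitz domain constructed from a Cantor measure.

**Mathematics Subject Classification.** 49K20, 49N45, 35J40.

**Keywords and phrases.** Sparsity, regularization error estimates, lower bounds, biharmonic operator, Lipschitz domains.

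## 1. Introduction

This article is concerned with the following problem **(P)**: Minimize

$$J(y,u)=\frac12\|y-y_d\|_{L^2}^2+\beta\|u\|_{L^1}+\frac\alpha2\|u\|_{L^2}^2$$

subject to

$$-\Delta y=u\ \text{ in }\Omega,\qquad y|_\Gamma=0,\qquad u_a\le u\le u_b .$$

For fixed $\beta\ge0$, let $u_\alpha,y_\alpha,p_\alpha$ be the optimal control, state and adjoint state. The sparsity pattern is read off from the adjoint state: $u_0$ vanishes where $|p_0|<\beta$ and lies at a bound where $|p_0|>\beta$. Hence $\|p_0-p_\alpha\|_{L^\infty}$ governs how much of this pattern can be recovered from the regularized problem.

G. Wachsmuth and D. Wachsmuth [12, Cor. 3.2] proved, without any assumption on the solution,

$$\|p_0-p_\alpha\|_{L^\infty}\le C\alpha^{1/2}.\tag{1.1}$$

From this they derived higher rates under the measure condition

$$\mu\big(\{x\in U:\ \big||p_0(x)|-\beta\big|\le\varepsilon\}\big)\le C\varepsilon\qquad\text{for all }\varepsilon>0\tag{1.2}$$

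with $U=\Omega$. We determine how far the exponent in (1.1) can be raised. The answer depends on the presence of the sparsity term.

* For $\beta>0$, the best exponent is **2/3** on every Lipschitz domain, see Theorems 3.3 and 4.1.
* For $\beta=0$, the supremum of the exponents valid on all Lipschitz domains is **5/8**, see Theorems 3.6 and 4.2. The same holds for estimates that are uniform in $\beta$.
* If $\beta>0$ and (1.2) holds on a subset $U$ only, then $\|u_0-u_\alpha\|_{L^2(U)}=O(\alpha^{1/3})$, and this is sharp, see Corollary 3.4 and Theorem 4.1. Thus [12, Thm. 3.7], which gives every order below $1/2$ if $U=\Omega$, cannot be localized.

Let us relate this to earlier work. The $L^1$-functional was proposed for actuator placement by Stadler [10]. The analysis of [12] was extended in [11] to combinations of source conditions and measure conditions with right-hand side $C\varepsilon^\kappa$. For $\beta=0$ and $\kappa\le1$, von Daniels [2] obtained under such conditions the order $(1+\kappa)/2$ for states and adjoints. Semilinear and sparse problems are treated by Pörner and Wachsmuth [9]. Without such conditions, the best bound known to us is the refinement $o(\alpha^{1/2})$ of (1.1), see [2, Thm. 6] for $\beta=0$. In [2, 11, 12] the adjoint error is bounded through the $L^2$-error of the state.

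We work instead with a fourth-order equation for $w=p_\alpha-p_0$. It has no maximum principle, and testing with powers of $w$ is obstructed by the lack of $L^p$-dissipativity of higher-order operators [5]. Our starting point is Miranda's function $|\nabla w|^2-w\Delta w$, which is subharmonic for biharmonic $w$ in the plane [6]; see Payne [7] for the resulting method. This property is lost in three dimensions. We replace it by a weighted integral inequality.

### Notations and assumptions

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, and $\mu$ is Lebesgue measure. We assume $y_d\in L^2(\Omega)$ and $-M\le u_a\le0\le u_b\le M$ with measurable $u_a,u_b$ and $M>0$. Generic positive constants $c,C$ never depend on $\alpha$.

The solution operator $\mathcal S$ of the Poisson problem is self-adjoint and preserves positivity. It maps $L^2(\Omega)$ continuously into a space of Hölder continuous functions on $\bar\Omega$ vanishing on $\Gamma$ [4, Thms. 8.16, 8.29]. We equip $V=\mathcal SL^2(\Omega)\subset H^2_{\rm loc}(\Omega)$ with the norm $\|\Delta v\|_{L^2}$. For $0\le k\in L^\infty$ and $g\in L^2$, the *Navier solution* of $\Delta^2v+kv=g$ is the unique $v\in V$ with

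$$(\Delta v,\Delta\varphi)+(kv,\varphi)=(g,\varphi)\qquad\forall\varphi\in V .$$

Equivalently, $v=\mathcal S^2(g-kv)$. For a cube $T$, we write $tT$ for the concentric cube dilated by the factor $t$.

## 2. Optimality conditions and a linear error equation

By [12, Lemmas 2.1, 2.2], Problem **(P)** is uniquely solvable for all $\alpha,\beta\ge0$. Its solution is characterized by $y_\alpha=\mathcal Su_\alpha$, $p_\alpha=\mathcal S(y_d-y_\alpha)$ and

$$p_\alpha(x)-\alpha u_\alpha(x)\in\partial j_x(u_\alpha(x))\quad\text{a.e.},\tag{2.1}$$

where $j_x(u)=\beta|u|$ on $[u_a(x),u_b(x)]$ and $j_x=+\infty$ elsewhere. Put

$$f=u_0-u_\alpha,\qquad w=p_\alpha-p_0=\mathcal S^2f .$$

Monotonicity of $\partial j_x$ gives

$$(\alpha u_\alpha-w)f\ge0\quad\text{a.e.}\tag{2.2}$$

**Lemma 2.1.** *For $\alpha>0$ there is a function $k$ with $0\le k\le1/\alpha$, vanishing where $u_0=u_\alpha$, such that*

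$$\|p_0-p_\alpha\|_{L^\infty}\le3M\alpha\,\sup_v\int_\Omega k|v| .$$

*The supremum runs over the Navier solutions of $\Delta^2v+kv=g$ with $g\in L^2(\Omega)$, $\|g\|_{L^1}\le1$. These satisfy*

$$\|v\|_{L^\infty}+\|\Delta v\|_{L^2}+\int_\Omega kv^2\le C(\Omega).\tag{2.3}$$

*Proof.* Let $\xi=3M\alpha\operatorname{sign}f$. Set $k=f/(\xi-w)$ where $f\neq0$, and $k=0$ elsewhere. By (2.2), $w\operatorname{sign}f\le M\alpha$. Since $|f|\le2M$, this yields $0\le k\le1/\alpha$. Now $w$ is the Navier solution of $\Delta^2w+kw=k\xi$. Hence $(w,g)=(k\xi,v)$, which proves the first claim. The second follows from

$$\|\Delta v\|_{L^2}^2+\int_\Omega kv^2=(g,v)\le\|v\|_{L^\infty}\le C\|\Delta v\|_{L^2}.\qquad\square$$

The Cauchy–Schwarz inequality gives $\int k|v|\le C\alpha^{-1/2}$, which reproduces (1.1). We have to improve on this step.

## 3. Estimates of the regularization error

### 3.1. Estimates in the sparse case

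The central tool is the following lemma, whose proof occupies the appendix.

**Lemma 3.1.** *Let $D\subset\mathbb R^n$ be a cube, $0\le k\le\Lambda$ and $|\xi|\le1$. The Navier solution of $\Delta^2w+kw=k\xi$ on $D$ satisfies $\|w\|_{L^\infty}\le C(D)\Lambda^{1/3}$.*

We use it in a local, dual form.

**Lemma 3.2.** *Let $0\le k\le\Lambda$, and let $v$ be the Navier solution of $\Delta^2v+kv=g$ on $\Omega$. For each cube $T$ of side $r$ with $4T\subset\Omega$,*

$$\int_Tk|v|\le C(n)\,(\Lambda r^4)^{1/3}\Big(r^{n-4}\|v\|_{L^\infty(4T)}+\|g\|_{L^1(4T)}\Big).$$

*Proof.* By scaling we may take $r=1$. Let $0\le\phi\le1$ be a smooth cut-off function supported in an open set $O\subset4T$. Testing with $\phi^4v$ and dropping the term with $k$ gives the first of the following inequalities. The second follows by integration by parts.

$$\int\phi^4|\Delta v|^2\le\int_O|gv|+C\int\phi^2|\Delta v|\big(\phi|\nabla v|+|v|\big),\qquad\int\phi^2|\nabla v|^2\le C\int_O\big(\phi^2|\Delta v||v|+v^2\big).$$

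By Young's inequality, for $O'\Subset O$ and with a constant independent of $k$,

$$\|\Delta v\|_{L^2(O')}+\|\nabla v\|_{L^2(O')}\le C\big(\|v\|_{L^\infty(O)}+\|g\|_{L^1(O)}\big).\tag{3.1}$$

Let $\tilde w$ be the solution from Lemma 3.1 for $D=4T$ and $\xi=\chi_T\operatorname{sign}v$. Choose $\phi\in C_c^\infty(3T)$ with $\phi=1$ on $2T$. We test the equation for $\tilde w$ with $\phi v$, test the equation for $v$ with $\phi\tilde w$, and subtract:

$$\int_Tk|v|=\int g\phi\tilde w+\int_{3T\setminus2T}\Big[\Delta\tilde w\,(2\nabla\phi\cdot\nabla v+v\Delta\phi)-\Delta v\,(2\nabla\phi\cdot\nabla\tilde w+\tilde w\Delta\phi)\Big].$$

On $O=4T\setminus\bar T$ the function $\tilde w$ solves the homogeneous equation. The claim follows from (3.1), applied to $v$ and to $\tilde w$, and from $\|\tilde w\|_{L^\infty}\le C\Lambda^{1/3}$. □

**Theorem 3.3.** *Let $\beta>0$. There is a constant $C$, depending only on $\Omega,\beta,M$ and $\|y_d\|_{L^2}$, such that*

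$$\|p_0-p_\alpha\|_{L^\infty}\le C\alpha^{2/3}\qquad\text{for all }\alpha\in(0,1].$$

*Proof.* The functions $p_\alpha$, $\alpha\ge0$, are bounded in a Hölder norm and vanish on $\Gamma$. So there is a compact set in $\Omega$, depending only on the listed quantities, outside of which $|p_\alpha|<\beta$ for all $\alpha\ge0$. Outside this set, $u_0=u_\alpha=0$ and thus $k=0$. We cover the set by finitely many cubes $T$ with $4T\subset\Omega$. Lemma 3.2 and (2.3) give $\int k|v|\le C\alpha^{-1/3}$, and Lemma 2.1 applies. □

**Corollary 3.4.** *Let $\beta>0$ and $\alpha\in(0,1]$. Then $u_\alpha=u_0$ a.e. outside the set $\{||p_0|-\beta|\le C\alpha^{2/3}\}$. If (1.2) holds on a measurable set $U\subset\Omega$, then*

$$\|u_0-u_\alpha\|_{L^2(U)}\le C\alpha^{1/3}.$$

*Proof.* By (2.1), the two controls agree wherever $||p_0|-\beta|>\|w\|_{L^\infty}+M\alpha$. Elsewhere they differ by at most $2M$. □

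### 3.2. Estimates that are uniform in $\beta$

If the control may act up to the boundary, Lemma 3.2 has to be applied on many scales. We need the following property of polynomials.

**Lemma 3.5.** *For each $N$ there is $C_0=C_0(N,n)$ such that for each $q\in\mathbb N$ there is $\tau\in(0,1)$ with the following property. Let a cube $T$ be divided into $q^n$ congruent subcubes, and let $\pi$ be a polynomial of degree at most $N$. Then $|\pi|\ge\tau\|\pi\|_{L^\infty(4T)}$ holds on all but at most $C_0q^{n-1}$ of the subcubes.*

*Proof.* Let $T$ be the unit cube and $\|\pi\|_{L^\infty(4T)}=1$. By Wongkew's theorem [13], the points of $T$ within distance $\delta$ of the zero set of a nonzero polynomial of degree at most $N$ have measure at most $C(N,n)\delta$. Hence $\pi$ has zeros in at most $C_0q^{n-1}$ closed subcubes. On the other subcubes, $|\pi|$ has a positive lower bound, and half of this bound is valid for all nearby polynomials. Compactness of the unit sphere in the space of polynomials finishes the proof. □

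**Theorem 3.6.** *For each $d<5/8$ there is a constant $C(\Omega,d)$ such that*

$$\|p_0-p_\alpha\|_{L^\infty}\le C(\Omega,d)\,M\alpha^d$$

*for all $\alpha\in(0,1]$, $\beta\ge0$ and $y_d\in L^2(\Omega)$.*

*Proof.* Put $\ell=\alpha^{1/4}$, fix $\varepsilon>0$, and take $k,v,g$ as in Lemma 2.1. It suffices to prove

$$\int_\Omega k|v|\le C(\Omega,\varepsilon)\,\ell^{-3/2-\varepsilon}.\tag{3.2}$$

Choose $N\ge1$ with $(N+1)\varepsilon\ge2$, then $q\ge2$ with $C_0\le q^\varepsilon$, and then $\tau$ according to Lemma 3.5. We use the nested grids of cubes of side $r_j=q^{-j}$, $0\le j\le j_*$, where $r_{j_*}\ge\ell>r_{j_*}/q$.

*Step 1: Local energies.* Call a grid cube $T$ of side $r$ *interior* if $\operatorname{dist}(4T,\mathbb R^n\setminus\Omega)\ge\ell^{-\varepsilon}r$. For such a cube let

$$e(T)=\min_{\deg\pi\le N}\|v-\pi\|_{L^\infty(4T)},\qquad E(T)=r^{n-4}e(T)^2+\int_Tkv^2 .$$

Write $v=v_1+v_2$, where $v_1$ is the Newtonian potential of $-\chi_\Omega\Delta v$. By (2.3), $\|v_1\|_{H^2(\Omega)}\le C$, and $v_2$ is harmonic with $|v_2|\le C$. We apply the Bramble–Hilbert lemma to $v_1$, and Taylor's formula with interior derivative estimates to $v_2$. This gives

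$$e(T)\le Cr^{2-n/2}\|D^2v_1\|_{L^2(4T)}+C\ell^{(N+1)\varepsilon}.$$

Since $\ell^{(N+1)\varepsilon}\le r^2$, we obtain on every level

$$\sum_{T\text{ interior of side }r_j}E(T)\le C.\tag{3.3}$$

*Step 2: Selection of cubes.* Let $\mathcal F_0$ consist of the unit cubes that meet $\Omega$. For $j<j_*$, each $T\in\mathcal F_j$ passes some of its subcubes to $\mathcal F_{j+1}$. The remaining part of $T\cap\Omega$ is denoted by $R_T$. Write $r=r_j$ and, for interior cubes, $A_T=\|v\|_{L^\infty(4T)}$.

**Case 1.** $T$ is not interior. We pass on all subcubes that meet $\Omega$, so that $R_T$ is a null set.

**Case 2.** $T$ is interior and $\tau A_T\le4r^{2-n/2}E(T)^{1/2}$. We pass on nothing. Lemma 3.2 yields

$$\int_{R_T}k|v|\le C(r/\ell)^{4/3}\Big(r^{n/2-2}E(T)^{1/2}+\|g\|_{L^1(4T)}\Big).\tag{3.4}$$

**Case 3.** $T$ is interior and $\tau A_T>4r^{2-n/2}E(T)^{1/2}$. Then $e(T)<\tau A_T/4$, so a minimizing polynomial $\pi$ satisfies $\|\pi\|_{L^\infty(4T)}\ge3A_T/4$. We pass on the exceptional subcubes of Lemma 3.5. On $R_T$ we have $|v|\ge\tau A_T/2$, and therefore

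$$\int_{R_T}k|v|\le\frac{2E(T)}{\tau A_T}\le r^{n/2-2}E(T)^{1/2}.$$

As $r\ge\ell$, inequality (3.4) holds in this case too.

*Step 3: Summation.* Since $\Gamma$ is Lipschitz, at most $C\ell^{-\varepsilon}r_j^{1-n}$ cubes of side $r_j$ fall under Case 1. Thus $n_j=\#\mathcal F_j$ satisfies

$$n_{j+1}\le q^{n-1+\varepsilon}n_j+C\ell^{-\varepsilon}r_j^{1-n},$$

and consequently

$$n_j\le C\ell^{-\varepsilon}r_j^{1-n-\varepsilon}\le C\ell^{-2\varepsilon}r_j^{1-n}.$$

By (3.3), (3.4) and the Cauchy–Schwarz inequality,

$$\sum_{T\in\mathcal F_j}\int_{R_T}k|v|\le C(r_j/\ell)^{4/3}\big(r_j^{n/2-2}n_j^{1/2}+1\big)\le C\ell^{-4/3-\varepsilon}r_j^{-1/6}.$$

The sum over $j<j_*$ is at most $C\ell^{-3/2-\varepsilon}$. What is left of $\Omega$ is covered by $\mathcal F_{j_*}$ and has measure at most $C\ell^{1-2\varepsilon}$. By $k\le\ell^{-4}$ and (2.3), the integral of $k|v|$ over this set is at most $C\ell^{-2}\ell^{1/2-\varepsilon}$. This proves (3.2). □

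## 4. Constructed problems and lower bounds

In this section $u_b=-u_a=1$. The data of each example are independent of $\alpha$. The lower bounds for the adjoint state hold even in $L^1(\Omega)$.

### 4.1. The exponent 2/3

Let $\Omega$ and $\beta>0$ be arbitrary. After a translation, $\Omega$ contains a closed ball $\bar B_R$ centered at the origin. Fix $0<r_1<r_2<r_3<R$ and a radial function $0\le p_0\in C_c^\infty(B_R)$ with the following properties:

* $p_0-\beta$ is positive for $|x|<r_1$, and it vanishes and changes sign exactly at the radii $r_1,r_2,r_3$;
* the zeros at $r_1$ and $r_2$ are simple;
* $p_0-\beta=(r_3-|x|)^5$ near $|x|=r_3$.

Set $u_0=\chi_{\{p_0>\beta\}}$ and $y_d=\mathcal Su_0-\Delta p_0$. By (2.1), $u_0$ is optimal for $\alpha=0$ with adjoint state $p_0$. Condition (1.2) holds on $U=B_{(r_2+r_3)/2}$.

**Theorem 4.1.** *For these data and all sufficiently small $\alpha>0$,*

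$$\|p_0-p_\alpha\|_{L^1}\ge c\,\alpha^{2/3},\qquad\|u_0-u_\alpha\|_{L^2(U)}\ge c\,\alpha^{1/3}.$$

*Proof.* For small $\alpha$ we have $\|w\|_{L^\infty}<\beta$. Then $f=0$ outside $B_R$, and

$$u_\alpha=\max\big(0,\min(1,(p_\alpha-\beta)/\alpha)\big).\tag{4.1}$$

*Step 1: Compactness.* Choose $\varphi\in C_c^\infty(\Omega)$ with $\varphi=-\prod_{i=1}^3(|x|^2-r_i^2)$ on $B_R$. Then $f\varphi\ge0$ and $\mu(B_R\cap\{|\varphi|\le t\})\le Ct$. Splitting the integral as in [2, Lemma 8], we find for all $t>0$

$$\|f\|_{L^1}\le Ct+t^{-1}(f,\varphi)=Ct+t^{-1}(\Delta w,\Delta\varphi).$$

Hence $\|f\|_{L^1}^2\le C\|\Delta w\|_{L^2}$. By (2.2), $\|\Delta w\|_{L^2}^2=(f,w)\le\alpha\|f\|_{L^1}$. Together these give

$$\|f\|_{L^1}\le C\alpha^{1/3},\qquad\|\Delta w\|_{L^2}\le C\alpha^{2/3}.\tag{4.2}$$

Every sequence $\alpha\to0$ therefore has a subsequence along which $\alpha^{-2/3}w\to w_*$, uniformly on $\bar\Omega$ and weakly in $H^2(B_R)$. It suffices to prove both inequalities, with some $c>0$, along each such subsequence.

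*Step 2: $w_*$ does not vanish identically on $B_{r_3}$.* Let $I_\alpha(\rho)$ and $I_*(\rho)$ be the means of $\alpha^{-2/3}|\nabla w|$ and $|\nabla w_*|$ over $\partial B_\rho$. The function $I_*$ is continuous. Moreover, $I_\alpha\to I_*$ uniformly near $r_3$, by Rellich's theorem and the trace inequality $\|h\|^2_{L^2(\partial B_\rho)}\le C\|h\|_{L^2(B_R)}\|h\|_{H^1(B_R)}$.

For a unit vector $e$, small $\rho>0$ and $x_\pm=(r_3\pm\rho)e$, formula (4.1) implies

$$1=u_0(x_-)-u_0(x_+)\le|f(x_-)|+|f(x_+)|+\alpha^{-1}\big(2\rho^5+|w(x_+)-w(x_-)|\big).$$

We average over $e$ and over $0<\rho<K\alpha^{1/3}$, where $K$ is fixed. For small $\alpha$, (4.2) gives

$$1\le\frac{C_1}K+2K^5\alpha^{2/3}+2K\sup_{|\rho-r_3|\le K\alpha^{1/3}}I_\alpha(\rho)$$

with $C_1$ independent of $K$. The choice $K=2C_1$ shows $I_*(r_3)>0$. As $w_*\in H^2(B_R)$, it follows that $w_*\not\equiv0$ on $B_{r_3}$. This proves the first inequality.

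*Step 3: $w_*$ does not vanish identically on $\Sigma=\partial B_{r_1}\cup\partial B_{r_2}$.* Suppose it does, and fix $\rho<r_3$. We have $f\ne0$ only where $|p_0-\beta|\le|w|+\alpha$. In $B_\rho$, such points lie within distance $C\alpha^{2/3}$ of $\Sigma$, where $|w|=o(\alpha^{2/3})$ by assumption. So they even lie within distance $o(\alpha^{2/3})$ of $\Sigma$, and $\|f\|_{L^1(B_\rho)}=o(\alpha^{2/3})$.

Thus $w_*$ is biharmonic in $B_{r_3}$. By Almansi's representation [1], $w_*=h_1+(|x|^2-r_1^2)h_2$ with $h_1,h_2$ harmonic in $B_{r_3}$. Vanishing on $\partial B_{r_1}$ forces $h_1=0$, and vanishing on $\partial B_{r_2}$ then forces $h_2=0$. This contradicts Step 2.

Consequently, near some point of $\Sigma$ the function $w$ has one sign and $|w|\ge c\alpha^{2/3}$. The Lipschitz function $p_0-\beta$ changes sign across $\Sigma$. By (4.1), $|f|=1$ on a subset of $U$ of measure at least $c\alpha^{2/3}$. This proves the second inequality. □

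### 4.2. The exponent 5/8

**Theorem 4.2.** *Let $n\in\{2,3\}$, $\beta=0$ and $d>5/8$. There are a bounded Lipschitz domain $\Omega\subset\mathbb R^n$ and $y_d\in C(\bar\Omega)$ such that $p_0>0$ in $\Omega$, $u_0\equiv1$, and*

$$\|p_0-p_\alpha\|_{L^1}\ge c\,\alpha^d\qquad\text{for all sufficiently small }\alpha>0.$$

*Proof.* Choose $\vartheta\in(0,1)$ with $(7-2\vartheta)/(10-2\vartheta)\le d$. Steps 1–3 treat $n=2$.

*Step 1: The domain.* Let $\nu$ be a probability measure on the unit circle, with support $\mathcal C$, such that

$$c\rho^{2/3}\le\nu(B(\zeta,\rho))\le C\rho^{2/3}\qquad(\zeta\in\mathcal C,\ 0<\rho\le1).$$

One may take the self-similar Cantor measure on an arc with two pieces of ratio $2^{-3/2}$. On the unit disc $\mathbb D$ put $\delta(z)=1-|z|$ and

$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\nu(\zeta),\qquad\text{so that}\qquad\operatorname{Re}F(z)=\int\frac{1-|z|^2}{|\zeta-z|^2}\,d\nu(\zeta)>0 .$$

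Summation over dyadic annuli around $z$ gives $|F|\le C\delta^{-1/3}$. Let $\Phi$ be a primitive of $F^\vartheta$. Since $|\Phi'|\le C\delta^{-1/3}$, it extends to $\bar{\mathbb D}$ with Hölder exponent $2/3$.

We argue as in the Noshiro–Warschawski criterion [3]. For $z\ne z'$ in $\bar{\mathbb D}$, the quotient $(\Phi(z)-\Phi(z'))/(z-z')$ is a mean of values of $F^\vartheta$. It is therefore nonzero, and its argument lies in $[-\vartheta\pi/2,\vartheta\pi/2]$. Hence $\Phi$ is injective on $\bar{\mathbb D}$, and $\Omega=\Phi(\mathbb D)$ is a Jordan domain. The oriented chords of a short boundary arc lie in a fixed sector of opening less than $\pi$. So this arc is a Lipschitz graph, and $\Omega$ is a Lipschitz domain.

We identify functions on $\Omega$ and on $\mathbb D$ by means of $\Phi$. Then $\mathcal Sh=\mathcal G(|\Phi'|^2h)$, where $\mathcal G$ has the kernel

$$G(z,z')=\frac1{4\pi}\log\Big(1+\frac{(1-|z|^2)(1-|z'|^2)}{|z-z'|^2}\Big)\ge c\,\delta(z)\delta(z').$$

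In particular, the first Dirichlet eigenfunction $e_1=\lambda_1\mathcal Se_1>0$ of $\Omega$ satisfies $e_1\ge c\delta$.

*Step 2: A test function.* For small $\alpha$ define $t$ by $\alpha=t^{(10-2\vartheta)/3}$. Let $D_\zeta$ be the disc with center $(1-t)\zeta$ and radius $t/2$, and put

$$\psi=t^{-3}|\Phi'|^{-2}\int\chi_{D_\zeta}\,d\nu(\zeta),\qquad\text{so that}\qquad\int_\Omega\psi\,dx=\frac\pi{4t}.$$

We claim that

$$\mathcal S^2\psi+\alpha\psi\le Ce_1 .\tag{4.3}$$

First we show

$$\mathcal G\chi_{D_\zeta}(z)\le Ct^3\frac{1-|z|^2}{|\zeta-z|^2}.$$

If $|z-(1-t)\zeta|\ge3t/4$, this follows from $\log(1+x)\le x$ and $|z-\zeta|\le7|z-z'|$ for $z'\in D_\zeta$. Otherwise the left-hand side is at most $Ct^2$, while the fraction is at least $c/t$.

Integration with respect to $\nu$ yields $\mathcal S\psi\le C\operatorname{Re}F\le C\delta^{-1/3}$. Therefore

$$\mathcal S^2\psi\le C\,\mathcal G\big(\delta^{-(1+2\vartheta)/3}\big)\le C\delta .$$

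The last inequality holds because $(1+2\vartheta)/3<1$, so that this radial potential has a bounded derivative.

For $\zeta\in\mathcal C$ and $z\in D_\zeta$ we have $\delta(z)\ge t/2$ and

$$|F(z)|\ge\operatorname{Re}F(z)\ge ct^{-1}\nu(B(\zeta,t))\ge ct^{-1/3}.$$

Also $\int\chi_{D_\zeta}\,d\nu\le Ct^{2/3}$ everywhere. Hence $\alpha\psi\le C\alpha\,t^{-3+2\vartheta/3+2/3}=Ct\le C\delta$ wherever $\psi\neq0$. This proves (4.3).

*Step 3: The data.* Take $p_0\in C^\infty(\mathbb R^n)$, positive in $\Omega$ and zero elsewhere, and put $y_d=\mathcal S1-\Delta p_0$. Then $u_0\equiv1$ is optimal for $\alpha=0$ with adjoint state $p_0$. We have $f\ge0$, hence $w\ge0$ and $u_\alpha=\min(1,(p_0+w)/\alpha)$. In particular, $w+\alpha f\ge\alpha-p_0$.

The support of $\psi$ lies within distance $Ct^{2/3}$ of $\Gamma$, and $p_0$ vanishes to infinite order on $\Gamma$. Thus $p_0\le\alpha/2$ on this support for small $\alpha$. By (4.3),

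$$\frac{\pi\alpha}{8t}\le(w+\alpha f,\psi)=(f,\mathcal S^2\psi+\alpha\psi)\le C(f,e_1)=C\lambda_1^2(w,e_1)\le C\|w\|_{L^1}.$$

Since $\alpha/t=\alpha^{(7-2\vartheta)/(10-2\vartheta)}\ge\alpha^d$, the claim follows for $n=2$.

*Step 4: Three dimensions.* Use the Lipschitz domain $\Omega\times(0,\pi)$. Its first eigenfunction is $e_1\sin x_3$. For $h\ge0$, its solution operator maps $h\sin x_3$ to $\big((-\Delta+1)^{-1}h\big)\sin x_3\le(\mathcal Sh)\sin x_3$. Hence (4.3) carries over to $\psi\sin x_3$, and Step 3 applies with different constants. □

**Remark 4.3.** Comparing the variational inequalities for the weights $\beta$ and $0$ shows that, for each $\alpha\ge0$, the states differ by $O(\beta^{1/2})$ in $L^2$. The adjoints then differ by $O(\beta^{1/2})$ in $L^\infty$. An estimate that is uniform in small $\beta>0$ therefore passes to $\beta=0$. By Theorem 4.2, no such estimate with an exponent above $5/8$ holds on all Lipschitz domains.

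### 4.3. Open problems

We have not decided whether Theorem 3.6 holds for $d=5/8$. The upper bounds are proved for the Laplacian only. The examples belong to the larger class of elliptic problems considered in [12], and so they limit the exponents there as well.

## A. Proof of Lemma 3.1

In this appendix, $z=-\Delta w$ and $f=\Delta^2w=k(\xi-w)$. Then $f$ is bounded, and

$$wf\le\Lambda\chi_{\{|w|<1\}}.\tag{A.1}$$

Odd reflections extend $w$ to a periodic function that belongs to $W^{4,p}_{\rm loc}$ for all $p<\infty$. Inequality (A.1) is preserved. If $n=2$, we regard $w$ as a function of three variables. Integrals are taken over a period cell.

*Step 1: A vector field.* Put $P=|\nabla w|^2$, $Q=wz$ and $s=Q/P$, with $s=+\infty$ if $P=0<Q$. Let $\eta,\gamma$ be the continuous functions on $[-3,\infty]$ that are constant for $s\ge0$ and interpolate the following values linearly.

| $s$ | $-3$ | $-2$ | $-1$ | $0$ |
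|---|---|---|---|---|
| $\eta$ | $6$ | $3$ | $5/3$ | $4/3$ |
| $\gamma$ | $0$ | $-1/6$ | $-1/2$ | $-2/3$ |

Set $b=2s+\eta$ and $\kappa=(2+\gamma-\eta)/s$. Note that $\kappa=1/6$ on $[-1,0)$ and $\kappa=0$ for $s>0$. Define

$$W=\nabla Q+\tfrac12\eta(s)\nabla P+\gamma(s)z\nabla w,\qquad\theta=\begin{cases}0,&Q\le-3P,\\P^2\omega(s),&-3P<Q\le P,\\(P+Q)^2,&Q>P.\end{cases}$$

Here $\omega$ is a nondecreasing Lipschitz function, chosen in Step 4. It vanishes exactly for $s\le-3$ and equals $4$ for $s\ge1$. We write $\sigma=\omega'/\omega$.

The functions $\theta,\theta\eta,\theta\gamma$ are locally Lipschitz in $(P,Q)$, so $\theta W$ is a periodic $H^1$ vector field. Hence

$$\mathcal D:=\operatorname{div}(\theta W)+\theta wf\qquad\text{satisfies}\qquad\int\mathcal D\le\Lambda\int_{\{|w|<1\}}\theta .\tag{A.2}$$

We have $\mathcal D=0$ a.e. on $\{\theta=0\}$. On each level set of $s$ we have $\nabla s=0$ a.e., so at break points either one-sided value of the coefficients may be used below.

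*Step 2: Reduction to a quadratic form.* Let $e$ be a unit vector with $\nabla w=\sqrt P\,e$. Write

$$D^2w\,e=ae+m,\qquad\sqrt P\,\nabla s=Xe+K\quad(\text{if }P>0),\qquad m,K\perp e .$$

The $2\times2$ block of $D^2w$ orthogonal to $e$ has trace $-(a+z)$. Thus

$$|D^2w|^2\ge\tfrac32a^2+az+\tfrac12z^2+2|m|^2.\tag{A.3}$$

Direct differentiation gives

$$\Delta Q=2\nabla w\cdot\nabla z-z^2-wf,\qquad\tfrac12\Delta P=|D^2w|^2-\nabla w\cdot\nabla z,\qquad s\,\nabla w\cdot\nabla z=z(X+2sa-z).$$

For $-3<s\le1$ we obtain

$$\begin{aligned}
\operatorname{div}W+wf&=\eta|D^2w|^2-(1+\gamma+\kappa)z^2+2\kappa s\,az+\eta'(Xa+K\cdot m)+(\gamma'+\kappa)Xz,\\
\theta^{-1}\nabla\theta\cdot W&=(4a+\sigma X)(X+ba+\gamma z)+(4m+\sigma K)\cdot(K+bm).
\end{aligned}$$

Let $[A_1,A_2,A_3]$ denote the form $A_1a^2+A_2az+A_3z^2$, and put

$$L_1=ba+\gamma z,\qquad L_2=(4+\eta')a+(\gamma'+\kappa)z,$$

$$B=\big[\,4b+\tfrac32\eta,\ \ 4\gamma+\eta+2\kappa s,\ \ \tfrac12\eta-1-\gamma-\kappa\,\big],$$

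$$\mathcal Q(X,a,z)=\sigma X^2+X(\sigma L_1+L_2)+B .$$

Adding the two identities and using (A.3), we find

$$\mathcal D/\theta\ge\mathcal Q(X,a,z)+\sum_{i=1}^3\mathcal Q(K_i,m_i,0)+\tfrac12\eta|m|^2.\tag{A.4}$$

*Step 3: The forms $B$ and $E=B-L_1L_2$ are positive definite for $-3\le s\le1$.* We have

$$E=\big[\,\tfrac32\eta-b\eta',\ \ \eta(1-\kappa)-b\gamma'-\gamma\eta',\ \ B_3-\gamma(\gamma'+\kappa)\,\big].$$

In each case below, the first coefficient is positive and we check $4A_1A_3>A_2^2$.

**Case 1.** $0\le s\le1$. Here $B=[8s+\frac{22}3,-\frac43,\frac13]$ and $E=[2,\frac43,\frac13]$. Both are positive definite.

**Case 2.** $-1\le s\le0$. Both forms are affine in $s$, so it suffices to check the end points:

$$s=-1:\quad B=[\tfrac76,-\tfrac23,\tfrac16],\quad E=[\tfrac{43}{18},\tfrac76,\tfrac16];$$

$$s=0:\quad B=[\tfrac{22}3,-\tfrac43,\tfrac16],\quad E=[\tfrac{22}9,\tfrac{10}9,\tfrac16].$$

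All four forms are positive definite.

**Case 3.** $\lambda=-s\in[1,2]$. Here

$$B=\Big[\frac{11-4\lambda}6,\ \frac{2\lambda-4}3,\ \frac{2\lambda^2-6\lambda+5}{6\lambda}\Big],\qquad E=\Big[\frac{20\lambda+17}{18},\ \frac{2\lambda+1}9+\frac5{18\lambda},\ \frac{4\lambda^2-6\lambda+5}{36\lambda}\Big].$$

With $r=2-\lambda$ and $t=\lambda-1$,

$$9\lambda(4B_1B_3-B_2^2)=r(3r^2-5rt+7t^2)+3t^3>0 .$$

Moreover, $E_1>2$, $0<E_2<0.7$, and $E_3\ge(4\sqrt5-6)/36>0.08$. Hence $4E_1E_3>0.64>E_2^2$.

**Case 4.** $t=-s-2\in[0,1]$. Here

$$B=\Big[\frac{1+17t}2,\ -2t,\ \frac{1+3t+8t^2}{6(2+t)}\Big],\qquad E=\Big[\frac{3+15t}2,\ \frac{7-14t-29t^2}{6(2+t)},\ \frac{11+29t+32t^2}{36(2+t)}\Big].$$

We have $4B_1B_3\ge(1+17t)(1+3t)/9>4t^2$. Furthermore, $-2t\le E_2\le7/12$ and $E_3\ge(1+2t)/10$. Hence $4E_1E_3\ge\frac35(1+5t)(1+2t)>E_2^2$.

*Step 4: Choice of $\omega$.* The following argument is an elementary case of the S-lemma [8]. Fix $s$, and equip the linear forms in $(a,z)$ with the scalar product dual to $B$. The maximum of $L_1L_2$ on $\{B=1\}$ equals $\frac12(|L_1||L_2|+\langle L_1,L_2\rangle)$. It is less than $1$, because $E$ is positive definite. Therefore

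$$\inf_{\sigma>0}\sigma^{-1}|\sigma L_1+L_2|^2=2\big(|L_1||L_2|+\langle L_1,L_2\rangle\big)<4 .$$

So there is $\sigma>0$ with $|\sigma L_1+L_2|^2<4\sigma$, which means that $\mathcal Q$ is positive definite.

At $s=-3$ we have $L_1=0$. Hence $\sigma L_1$ has bounded coefficients near $-3$ for the choice $\sigma=1/(s+3)$. On a short interval $(-3,s_0)$, this choice gives

$$\mathcal Q(X,a,z)\ge c\,(\sigma X^2+a^2+z^2).\tag{A.5}$$

On $[s_0,1]$, piecewise continuity of the coefficients and compactness provide a positive step function $\sigma$ satisfying (A.5). We set $\omega(s)=4\exp(-\int_s^1\sigma)$ for $-3<s\le1$. Near $-3$ this is a multiple of $s+3$, so $\omega$ has the properties required in Step 1. The construction does not depend on $w$, $k$ or $\Lambda$.

*Step 5: The region $Q>P$.* Let $H=P+Q$, which is Miranda's function, and $Y=D^2w\nabla w+z\nabla w$. In this region,

$$W=\nabla H-\tfrac23Y,\qquad\operatorname{div}W+wf=\tfrac43|D^2w|^2-\tfrac13z^2,\qquad|Y|^2\le\tfrac12H\big((a+z)^2+|m|^2\big).$$

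Since $2\nabla H\cdot W\ge-\frac29|Y|^2$, inequality (A.3) yields

$$\mathcal D\ge\tfrac19H^2(17a^2+10az+2z^2)\ge cH^2(a^2+z^2).$$

Together with (A.4) and (A.5), this shows that almost everywhere

$$\mathcal D\ge c\,P^2\big(\omega\,(a^2+z^2)+\omega'X^2\big)+c\,Q_+^2z^2,\tag{A.6}$$

where the first term is read as zero if $P=0$.

*Step 6: Conclusion.* Let $\bar w=\max(-1,\min(1,w))$. The vector field $\bar w\,P\omega(s)\nabla w$ is Lipschitz and periodic. We integrate its divergence and use (A.6) and the boundedness of $\omega$ and $\omega'$:

$$\int_{\{|w|<1\}}P^2\omega=-\int\bar w\,P\big(\omega\,(2a-z)+\omega'X\big)\le C\int\mathcal D^{1/2}.$$

On $\{|w|<1\}$ we also have $Q_+^2\le Q_+|z|\le C\mathcal D^{1/2}$. Since $\theta\le P^2\omega+4Q_+^2$, inequality (A.2) gives

$$\int\mathcal D\le C\Lambda\int\mathcal D^{1/2}\le C\Lambda\Big(\int\mathcal D\Big)^{1/2}.$$

Thus $\int\mathcal D\le C\Lambda^2$.

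Finally, put $h=|w|^{1/2}(z\operatorname{sign}w)_+$. Then $h^4=Q_+^2z^2$, so $\|h\|_{L^4}\le C\Lambda^{1/2}$ by (A.6). By convexity of $|\cdot|^{3/2}$, we have $-\Delta|w|^{3/2}\le\frac32h$ weakly in $D$, and $|w|^{3/2}\in H^1_0(D)$. The maximum principle and the $L^\infty$-estimate for the Poisson equation on $D$ imply

$$\|w\|_{L^\infty}^{3/2}\le C\|h\|_{L^4}\le C\Lambda^{1/2}.\qquad\square$$
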